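# A MODE NEED NOT PAY FOR THE REST OF THE DATA: WHAT THE NOISE IN A DIFFUSION SAMPLER IS FOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretization bounds for diffusion samplers charge for the information in the whole data law, so one rare but complex component can make them vacuous. We ask whether such a component can really spoil the sampling of everything else. For the stochastic posterior-mean integrator it cannot. On every grid with relative steps at most one, a component of weight $\varepsilon$ adds an error nearly linear in $\varepsilon$. The coefficient does not depend on that component's entropy, dimension or moments. This holds even when the sampler's trajectory law is nearly singular to the exact one. The noiseless version of the sampler obeys the same mutual-information bound, yet a component of weight $1/K$ can capture almost all of its output after $K$ steps. *The injected noise protects simple parts of the data from complex ones.*

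## 1 Introduction

Diffusion samplers take far fewer steps than their data have coordinates. Aghapour & Bayraktar (2026), henceforth AB, explain this through the mutual information $I_\Gamma$ at the terminal signal-to-noise ratio (SNR). With relative step $h$, the total-variation error is $O(hI_\Gamma)$. One of their examples mixes an $s$-dimensional set with a $d$-dimensional ball of small weight $\varepsilon$. Up to logarithms, the bound is then $(s+\varepsilon d)/K$.

We ask whether the term $\varepsilon d$ is real. Write the data law as
$$\mu=(1-\varepsilon)\mu_0+\varepsilon\nu ,$$
and choose a grid that resolves $\mu_0$ but is far too coarse for $\nu$. One might hope to lose only the mass $\varepsilon$. However, all trajectories share one score, and $\nu$ pulls on each of them. In continuous time this pull can be intense and brief. A grid point that falls on such a burst freezes it for a whole step.

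**Main message.** The answer depends on an ingredient that the proof in AB discards at its first step: the Gaussian noise added after each update. With the noise, the frozen pull does little harm. Without it, the pull can redirect almost every sample. Our contributions are as follows.

- **Shifted grids (Theorem 1).** After one random shift of the grid, every part of the data pays only for its own information. An atom of mass $p$ keeps probability $p^{1+h/2}$, up to initialization. This follows quickly from known identities.
- **Every grid (Theorem 2), our main result.** Without randomizing the grid, the error is $O(hI_\Gamma(\mu_0))+\widetilde O\big(\varepsilon(1+\mathcal W)^{3/2}\big)$, up to initialization. Here $\mathcal W$ is a metric complexity of the support of $\mu_0$ alone.
- **No path-space proof exists (Proposition 1).** The output can be accurate while the trajectory law is at total variation $1-o(1)$ from the exact one.
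- **The noise is necessary (Theorem 3).** The noiseless sampler can miss an atom of mass $1-1/K$ with probability tending to one.

## 2 Related work

Reeves & Pfister (2025), AB and Wainwright (2026) bound discretization error by mutual information, rate–distortion functions and MMSE growth. Liang et al. (2025) treat stochastic and deterministic samplers under a covering condition on the support. All these quantities see $\nu$. For example, concavity gives $I_\Gamma(\mu)\ge\varepsilon I_\Gamma(\nu)$, which is unbounded at fixed $\varepsilon$. Li et al. (2026) allow data close in total variation to an isotropic Gaussian mixture. Here neither part needs that form.

Giapitzakis et al. (2026) also go beyond path-space arguments, for score error in continuous time. The narrow window in which a random codebook becomes visible is studied by Biroli et al. (2024), and Xun & Price (2026) use it for query lower bounds with inexact scores. Our examples place such a window on a grid point and use exact scores.

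Theorem 1 combines AB with the mismatched-estimation identity of Verdú (2010). Randomly shifted times appear in the training procedure of Kingma et al. (2021). Lemma 1 combines a gradient estimate of Hamilton (1993) with the Maurey–Pisier rotation argument (Pisier, 1986). The complexity $\mathcal W$ is the logarithm of the Shtarkov integral, or Wills functional; see Mourtada (2023).

## 3 The sampler and the two parts of the data

Throughout, $\mu_0$ and $\nu$ are laws on $\mathbb R^d$ with finite second moments, $G$ is standard Gaussian, and $C$ is an absolute constant.

The exact process is $Z_\eta=\eta V+B_\eta$, with $V\sim\mu$ and $B$ an independent Brownian motion. Given $Z_\eta=z$, the posterior is
$$\pi_\eta(z)(du)\propto e_\eta(z,u)\,\mu(du),\qquad e_\eta(z,u)=\exp\big(\langle z,u\rangle-\eta|u|^2/2\big).$$
Its mean is $M_\eta(z)$. Superscripts $0$ and $1$ denote the same objects for $\mu_0$ and $\nu$. Let $P_\eta$ be the law of $V+\eta^{-1/2}G$.

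**Grid and sampler.** Fix $0<\eta_0<\dots<\eta_K=\Gamma$, and put
$$\Delta_k=\eta_k-\eta_{k-1},\qquad h_k=\Delta_k/\eta_{k-1},\qquad L=\log(\Gamma/\eta_0).$$
We assume $h=\max_kh_k\le1$ and write $h_{\min}=\min_kh_k$. A subscript $k$ abbreviates $\eta_k$. After multiplication by $\eta_k$, the integrator of AB reads
$$Y_0\sim\mathcal N(0,\eta_0I),\qquad Y_k=Y_{k-1}+\Delta_kM_{k-1}(Y_{k-1})+\sqrt{\Delta_k}\,\xi_k, \tag{1}$$
with independent standard Gaussians $\xi_k$. Its output is $\widehat Y=Y_K/\Gamma$.

To say which data point was generated, draw $\widehat V\sim\pi_K(Y_K)$, together with the label $\widehat J\in\{0,1\}$ of its part. This is a measurement of the output, not a step of the algorithm. Applied to the exact process, it returns exactly $\mu$.

**The clean guarantee.** Put
$$r_0=\eta_0\mathbb E_{\mu_0}|V|^2,\qquad I_0=I_\Gamma(\mu_0),\qquad \beta=2\sqrt{r_0}+4hI_0 .$$
Let $\mathsf P_0$ be the law on the grid of the exact process for $\mu_0$. Run (1) with any denoiser $\widehat M$, call its path law $\widehat{\mathsf P}$, and set $\mathcal E=\sum_k\Delta_k\mathbb E_{\mathsf P_0}|(\widehat M_{k-1}-M^0_{k-1})(Z_{k-1})|^2$. Theorems 1 and 2 of AB, together with the path bound in their Section B.1, give
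$$\mathrm{KL}(\mathsf P_0\|\widehat{\mathsf P})\le r_0+hI_0+\tfrac12\mathcal E,\qquad \mathrm{TV}(\mathcal L(\widehat Y),P^0_\Gamma)\le\beta+\tfrac12\sqrt{\mathcal E}. \tag{2}$$

## 4 Sampling guarantees that ignore the rest of the data

**Theorem 1 (Shifted grid).** *Let $\eta_k=\eta_*(1+h)^{k+U}$ with $U$ uniform on $[0,1]$, and evaluate $r_0,I_0,\beta$ at $U=1$. Put $p=1-\varepsilon>0$ and $\kappa=h/\log(1+h)\le1+h/2$. Then*
$$\mathbb P(\widehat J=0)\ge p^{\kappa}e^{-r_0-hI_0},\qquad \mathbb E_U\,\mathrm{TV}(\mathcal L(\widehat Y\mid U),P_\Gamma)\le\beta+\varepsilon+\sqrt{\tfrac\kappa2\log\tfrac1p}.$$

The proof treats $M-M^0$ as a score error, whose time integral is at most $2\log(1/p)$. On a fixed grid this fails, because the grid may hit a burst. There we use the complexity
$$\mathcal W=\sup_{\eta\le\Gamma}\ \log\int_{\mathbb R^d}\sup_{y\in S}\varphi_\eta(x-y)\,dx,\qquad S=\operatorname{supp}\mu_0,$$
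where $\varphi_\eta$ is the density of $\mathcal N(0,I/\eta)$. If $S$ has $N$ points, then $\mathcal W\le\log N$.

**Theorem 2 (Every grid).** *Let $0<\varepsilon\le\frac12$ and $\lambda=2+L+\log\frac1{\varepsilon h_{\min}}$. For every $\nu$, both*
$$\mathrm{TV}(\mathcal L(\widehat V),\mu)\qquad\text{and}\qquad\mathrm{TV}\big(\mathcal L(\widehat Y+\sqrt{d/\Gamma}\,G),\,P_{\Gamma/(d+1)}\big)$$
*are at most*
$$4\beta+C\varepsilon\,(\mathcal W+\lambda)^{3/2}\lambda^{5/2}.$$

The second distance is an ordinary sampling guarantee. To sample at SNR $\Gamma'$, run to $(d+1)\Gamma'$ and add noise back. This increases $L$ by $\log(d+1)$.

The proof rests on two lemmas. Write $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G)$.

**Lemma 1 (Two smoothing levels).** *If $0<\rho<1$ and $f:\mathbb R^d\to[0,1]$ is not almost everywhere zero, then*
$$\mathbb E\big[T_{\rho^2}f(G)\,(T_\rho f(G))^{-1/3}\big]\le\sqrt2 .$$

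**Lemma 2 (Noise hides a push).** *Let $0<\eta<\eta'$ and $\tau=\eta\big((\eta'/\eta)^{1/4}-1\big)$. Let $\nu'$ be a measure of mass at most one, and put $\Lambda(z)=\int e_\eta(z,u)\nu'(du)$. For every measurable $\Phi$ and every $a>0$,*
$$\mathbb E\Big[\mathbf 1_{\{\Lambda(B_\eta)\le a\}}\int e_\eta(B_\eta,u)\,e^{\Phi(B_{\eta'}+\tau u)/4}\,\nu'(du)\Big]\le2+a\,\mathbb Ee^{\Phi(B_{\eta'})}.$$

**Proof idea.** Suppose the likelihood ratio of $\nu$ is bounded at time $\eta$. Lemma 2 says that a push $\tau u$ toward a posterior sample of $\nu$ is hidden by the noise added up to time $\eta'$, however long $u$ is. The admissible $\tau$ is about a quarter of the elapsed time.

The sampler pushes by the step size times the posterior weight of $\nu$, which is much less. Its accumulated displacement is therefore a small multiple of a convex combination of hidden pushes. Log-partition functions are convex, so the displacement barely raises the weight of $\nu$ and barely changes the posterior on $\mu_0$. This closes an induction (Section C). The displacement never needs to be small compared with one noise standard deviation.

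## 5 What the noise contributes

In the two examples below, $K\to\infty$, the grid is geometric with $L=200\log K$, $\mu_0=\delta_0$, and $\varepsilon=1/K$. For every $\nu$, Theorem 2 bounds both errors by $O(\log^4K/K)$.

**Proposition 1 (Accurate outputs, singular paths).** *There are finitely supported laws $\nu$ for which the total variation between the laws of $(Y_k)_{k\le K}$ and $(Z_k)_{k\le K}$ tends to one.*

Theorem 2 therefore cannot be proved by comparing these path laws through Girsanov's theorem.

The proof of Lemma 2 in AB removes the noise and studies a deterministic map. Iterating that map gives DDIM (Song et al., 2021):
$$x_0\sim\mathcal N(0,I),\qquad x_k=x_{k-1}+(\sqrt{\eta_k}-\sqrt{\eta_{k-1}})\,M_{k-1}(\sqrt{\eta_{k-1}}\,x_{k-1}). \tag{3}$$
For this sampler, define $\widehat Y$ and $\widehat V$ from $Y_K=\sqrt\Gamma x_K$.

**Theorem 3 (Without noise).**

*(a) For every law $\mu$ and every grid, sampler (3) satisfies*
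$$\mathrm{TV}(\mathcal L(\widehat Y),P_\Gamma)\le2\sqrt{\eta_0\mathbb E|V|^2}+4hI_\Gamma(\mu).$$

*(b) There are finitely supported laws $\nu$ in dimension $K^{30}$, with $\eta_0\max_{u\in\operatorname{supp}\nu}|u|^2\to0$, for which sampler (3) has $\mathbb P(\widehat V=0)\to0$. Both distances in Theorem 2 then tend to one.*

The mutual-information bound cannot tell the two samplers apart. A rare part of the data separates them almost completely.

## 6 Consequences

**Individual images.** Apply Theorem 1 with $\mu_0=\delta_v$. On the shifted grid, every atom $v$ of every law satisfies
$$\mathbb P(\widehat V=v)\ge\mu(\{v\})^{1+h/2}\,e^{-2\eta_*|v|^2}.$$
This remains informative when $hI_\Gamma(\mu)\gg1$.

**A rare full-dimensional part.** We return to the example of AB.

**Corollary 1.** *Suppose that $S$ has $r$-covering number at most $(D/r)^s$ for all $r\le D$, with $s\ge1$. Then*
$$I_0\le\mathcal W\le Cs\log(e+\Gamma D^2).$$
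*Hence, on the geometric grid with $K\ge2L\ge2$, both errors in Theorem 2 are at most*
$$8\sqrt{r_0}+\widetilde O\big(s/K+\varepsilon s^{3/2}\big).$$
*The hidden factors are powers of $L$, $\log(K/\varepsilon)$ and $\log(e+\Gamma D^2)$.*

Once $\varepsilon$ is small compared with $s^{-3/2}$ up to these logarithms, $\widetilde O(s)$ steps suffice, however large $\varepsilon d$ is.

## 7 Limitations and conclusion

Scores are exact throughout. Theorem 2 controls the attributed point and the re-noised output, but not the raw output at resolution $\Gamma$. We do not know whether its factor $\mathcal W^{3/2}$ is necessary. For modes of small mass, we prove the power law of Theorem 1 only on shifted grids; the fixed-grid case remains open.

Within these limits, a sufficiently rare part of the data costs the stochastic sampler an amount set by its weight, whatever its information. The noiseless sampler has no such guarantee.

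## A Proof of the shifted-grid guarantee

We repeatedly use the Donsker–Varadhan inequality. For a finite measure $m$ and a probability measure $\pi\ll m$,
$$\mathbb E_\pi g\le\log\int e^g\,dm+\mathbb E_\pi\log\frac{d\pi}{dm}. \tag{4}$$

Let $D(\eta)=\mathrm{KL}(P^0_\eta\|P_\eta)$. Since $P_\eta\ge pP_\eta^0$, we have $D\le\log(1/p)$. Verdú's identity states that
$$D(\eta)=\tfrac12\int_0^\eta g(t)\,dt,\qquad g(t)=\mathbb E_{V\sim\mu_0}|M_t(Z_t)-M^0_t(Z_t)|^2 .$$
Put $\eta^*=\eta_*(1+h)^K\le\Gamma$ and take $\widehat M=M$ in (2). A change of variables gives
$$\mathbb E_U\mathcal E=\mathbb E_U\sum_kh\,\eta_{k-1}g(\eta_{k-1})=\kappa\int_{\eta_*}^{\eta^*}g\le2\kappa D(\eta^*).$$
The total-variation claim follows from (2), Jensen's inequality and $\mathrm{TV}(P_\Gamma^0,P_\Gamma)\le\varepsilon$.

Let $f$ be the posterior probability of label $0$ at SNR $\Gamma$. Then
$$\mathbb E_{\mathsf P_0}[-\log f]=\log\tfrac1p-D(\Gamma)\le\log\tfrac1p-D(\eta^*).$$
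By (4) and (2),
$$-\log\mathbb P(\widehat J=0\mid U)\le r_0+hI_0+\tfrac12\mathcal E+\log\tfrac1p-D(\eta^*).$$
The mean of the right side is at most $r_0+hI_0+\kappa\log(1/p)$. Jensen's inequality finishes the proof. □

## B Proofs of the two lemmas

*Proof of Lemma 1.* The case $f=1$ almost everywhere is trivial. Otherwise $g=T_\rho f$ is smooth with values in $(0,1)$. Put $q=\sqrt{-\log g}$ and $\rho=\cos\vartheta$.

Gaussian integration by parts gives $\nabla\log g(x)=\cot\vartheta\;\widetilde{\mathbb E}G$. Here $\widetilde{\mathbb E}$ reweights $G$ by $f(\rho x+\sqrt{1-\rho^2}G)/g(x)$, a density bounded by $1/g(x)$. Applying (4) to linear functions gives $|\widetilde{\mathbb E}G|\le\sqrt2\,q(x)$. Hence $|\nabla q|\le\cot\vartheta/\sqrt2$.

Let $X_s=G\cos s+G'\sin s$, with $G'$ an independent copy of $G$. For each $s$, the vectors $X_s$ and $\dot X_s$ are independent standard Gaussians. Write
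$$q(X_\vartheta)-q(X_0)=\int_0^\vartheta\langle\nabla q(X_s),\dot X_s\rangle\,ds .$$
Jensen's inequality and $\vartheta\cot\vartheta\le1$ give
$$\mathbb E\exp\big(\tfrac12(q(X_\vartheta)-q(X_0))^2\big)\le\mathbb Ee^{\zeta^2/4}=\sqrt2,\qquad\zeta\sim\mathcal N(0,1).$$
Since $T_{\rho^2}f=T_\rho g$, the quantity in the lemma equals $\mathbb E\exp\big(\frac13q(X_0)^2-q(X_\vartheta)^2\big)$. Conclude with $\frac13a^2-b^2\le\frac12(a-b)^2$. □

*Proof of Lemma 2.* Put $\rho=(\eta/\eta')^{1/4}$, $X=B_\eta/\sqrt\eta$, $s=\sqrt\eta\,u$ and $\phi(x)=e^{\Phi(\sqrt{\eta'}x)}$. With $G$ independent of $X$,
$$(B_{\eta'}+\tau u)/\sqrt{\eta'}=\rho^2X+\sqrt{1-\rho^4}\,G+(\rho-\rho^2)s .$$
Let $\mathcal K=\{x:\Lambda(\sqrt\eta x)\le a\}$ and $f_u(x)=\mathbf 1_{\mathcal K}(x+s)$. We may assume that $\mathcal K$ has positive measure.

The factor $e_\eta(B_\eta,u)$ shifts $X$ by $s$, and $T_{\rho^2}$ is self-adjoint. The left side of the lemma therefore equals
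$$\int\mathbb E\big[T_{\rho^2}f_u(X)\,\phi(X+\rho s)^{1/4}\big]\,\nu'(du).$$
By Young's inequality and $T_{\rho^2}f_u\le1$, the expression in brackets is at most
$$\tfrac14\,T_\rho f_u(X)\,\phi(X+\rho s)+\tfrac34\,T_{\rho^2}f_u(X)\,(T_\rho f_u(X))^{-1/3}.$$
The second term contributes at most $2$ by Lemma 1. For the first, use self-adjointness and undo the shift:
$$\int\mathbb E[T_\rho f_u(X)\phi(X+\rho s)]\,\nu'(du)=\mathbb E\big[\Lambda(\sqrt\eta X)\mathbf 1_{\mathcal K}(X)\,T_\rho\phi(X)\big]\le a\,\mathbb E\phi(X).\qquad\square$$

## C Proof of the guarantee on every grid

Assume $\mathcal W<\infty$. Put $n=\mathcal W+\lambda$ and $\nu'=\frac{\varepsilon}{1-\varepsilon}\nu$, and define
$$\Lambda^0_k(z)=\int e_k(z,y)\mu_0(dy),\qquad\Lambda^1_k(z)=\int e_k(z,u)\nu'(du),\qquad w_k=\frac{\Lambda^1_k}{\Lambda^0_k+\Lambda^1_k}.$$
Then $M=M^0+w(M^1-M^0)$. For any sequence $z=(z_0,\dots,z_K)$, define the accumulated pull by $A_0=0$ and
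$$A_{k+1}=A_k+\Delta_{k+1}\big[w_k(M^1_k-M^0_k)\big](z_k+A_k).$$
We measure its effect by
$$\mathcal S^2=\sum_{k<K}\Delta_{k+1}|M^0_k(z_k+A_k)-M^0_k(z_k)|^2,$$
$$\mathcal D=\min\Big\{1,\ \mathcal S+\mathrm{TV}\big(\pi_K(z_K+A_K),\pi^0_K(z_K)\big)+\frac{|A_K|}{\sqrt{d\Gamma}}\Big\}.$$

### C.1 The pull has little effect on the clean process

**Proposition 2.** $\mathbb E_{\mathsf P_0}\mathcal D\le C\varepsilon n^{3/2}\lambda^{5/2}$.

*Proof.* Take $z_k=\eta_kV+B_k$ with $V\sim\mu_0$. The likelihood ratio $\Lambda^1_k(z_k)/\Lambda^0_k(z_k)$ is a nonnegative martingale with mean at most $2\varepsilon$. Let $w_*$ be the larger of $\varepsilon$ and its maximum over $k$. Doob's inequality gives
$$\mathbb P(w_*>x)\le2\varepsilon/x. \tag{5}$$

*Step 1: recentring.* We have $e_\eta(z,u)=e_\eta(z,V)\,e_\eta(z-\eta V,u-V)$. Translating all data points by $-V$, and $z_k$ by $-\eta_kV$, therefore leaves $w_k$, $w_*$, $A_k$ and $\mathcal D$ unchanged. From now on $S,\mu_0,\nu',\Lambda^i,M^i$ denote the translated objects, and $z_k=B_k$.

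Define the nonnegative convex functions
$$\Psi_k(z)=\sup_{y\in S}\log e_k(z,y),\qquad\Phi_k(z)=\max\Big\{\log\Lambda^1_k(z),\ \Psi_k(z),\ \Psi_k(-z),\ \frac{|z|^2}{4d\eta_k}\Big\}.$$
The definition of $\mathcal W$ gives $\mathbb E[e^{\Psi_k(B_k)}\mid V]\le e^{\mathcal W}$. Hence
$$\mathbb E[e^{\Phi_k(B_k)}\mid V]\le1+2e^{\mathcal W}+\sqrt2\le e^n.$$
Let $p^0$ be the density of $P^0_{\eta_k}$. Averaging over $V$ in the original coordinates also gives
$$\mathbb E\frac1{\Lambda^0_k(B_k)}=\int\frac{\mathbb E\,\varphi_{\eta_k}(x-V)^2}{p^0(x)}\,dx\le e^{\mathcal W}. \tag{6}$$

*Step 2: a good event.* Put $\tau_{jk}=\eta_j\big((\eta_k/\eta_j)^{1/4}-1\big)$. Let $\mathcal G$ be the event that the following hold for all $k$ and all $j<k$.

- (G1) $\Phi_k(B_k)\le5n$.
- (G2) $\Lambda_k^0(B_k)\ge e^{-5n}$.
- (G3) $\langle B_k,y\rangle\le10n+\eta_k|y|^2/4$ for all $y\in S$.
- (G4) $\int e_j(B_j,u)\,e^{\Phi_k(B_k+\tau_{jk}u)/4}\,\nu'(du)\le e^{11n}$.
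- (G5) $\int e^{\Phi_k(B_k-\tau_{jk}y)/2-\eta_j|y|^2}\,\mu_0(dy)\le e^{5n}$.

By Markov's inequality, each condition contributes failure probability at most $e^{-4n}$:

- (G1) and (G2) follow from Step 1.
- For (G3), apply the definition of $\mathcal W$ at SNR $\eta_k/4$ to $B_k/2$.
- For (G4), restrict to the event (G1) at index $j$. Apply Lemma 2 conditionally on $V$, with $a=e^{5n}$.
- For (G5), a Gaussian shift and Cauchy–Schwarz give $\mathbb E[e^{\Phi_k(B_k+x)/2}\mid V]\le e^{n/2+|x|^2/(2\eta_k)}$. Moreover $\tau_{jk}^2\le\eta_j\eta_k$.

Since $h_k\le2\log(1+h_k)$, we have $K\le2L/h_{\min}$, and so $K+1\le\varepsilon e^n$. A union bound gives $\mathbb P(\mathcal G^c)\le\varepsilon$.

We also need a bound on the weights. Fix $k$ and put $x_j=\log(\eta_k/\eta_j)$. Then $\tau_{jk}\ge\eta_jx_j/4$, so
$$\sum_{j<k}\frac{\Delta_{j+1}}{\tau_{jk}}\le8\sum_{j<k}\frac{x_j-x_{j+1}}{x_j}\le8\Big(1+\log\frac{2L}{h_{\min}}\Big)\le8\lambda. \tag{7}$$

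Set $\theta=120\lambda w_*$. In Steps 3–5 we work on $\mathcal G\cap\{\theta n\le10^{-3}\}$, where the argument is deterministic. We prove by induction that
$$\Phi_k(B_k+A_k/\theta)\le225n. \tag{8}$$
For $k=0$ this follows from (G1).

*Step 3: consequences of (8) at one index.* Assume (8) at index $j$, and omit that subscript. Adding the bounds on $\Psi(\pm(B+A/\theta))$ and $\Psi(\mp B)$ gives
$$|\langle A,y\rangle|\le\theta\,(230n+\eta|y|^2),\qquad y\in S. \tag{9}$$

For $s\in[0,1]$, let $\mathbb E_s$ denote expectation under $\pi^0(B+sA)$. By (G2) and (G3), $\mathbb E_0e^{\eta|y|^2/8}\le e^{15n}$, so $\mathbb E_0\,\eta|y|^2\le120n$. Jensen's inequality and (9) give
$$\Lambda^0(B+sA)\ge\Lambda^0(B)\,e^{-350\theta n}\ge\Lambda^0(B)/e. \tag{10}$$
Combining (G2), (G3), (9) and (10) yields
$$\frac{d\pi^0(B+sA)}{d\mu_0}(y)\le e^{17n-\eta|y|^2/8},\qquad\mathbb E_s\,\eta|y|^2\le136n,\qquad\mathbb E_s(\eta|y|^2)^2\le Cn^2. \tag{11}$$

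Let $F=\log\Lambda^1$ and $m=\log(w_*\Lambda^0(B))$. Then $F(B)\le m$ and $m\ge-6n$. Convexity gives
$$F(B+A)\le(1-\theta)m+225\theta n\le m+1,\qquad F(B+2A)\le5n+450\theta n\le6n .$$
Write $\omega_j=w_j(B_j+A_j)$. By (10) and (G2),
$$\omega_j\le e^2w_*,\qquad F(B+A)\ge\log\omega_j-6n. \tag{12}$$

*Step 4: each push is hidden.* Let $m^i_j=M^i_j(B_j+A_j)$ for $i=0,1$, and let $k>j$.

The posterior $\pi^1(B+A)$ has density $e^{\langle A,u\rangle-F(B+A)}$ with respect to $e_j(B,u)\nu'(du)$. Since $m_j^1=\nabla F(B+A)$, convexity gives $\langle A,m^1_j\rangle\le F(B+2A)-F(B+A)$. Now Jensen's inequality, (4), (G4) and (12) yield
$$\tfrac14\Phi_k(B_k+\tau_{jk}m^1_j)\le11n+F(B+2A)-2F(B+A)\le29n+2\log\frac1{\omega_j}. \tag{13}$$
Likewise, apply (4) to $\pi^0(B+A)$ and the measure $e^{-\eta_j|y|^2}\mu_0(dy)$. By (G5) and (11),
$$\tfrac12\Phi_k(B_k-\tau_{jk}m^0_j)\le5n+17n+136n=158n. \tag{14}$$

*Step 5: closing the induction.* Assume (8) for all $j<k$. With $p_j=\Delta_{j+1}\omega_j/(\theta\tau_{jk})$,
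$$B_k+\frac{A_k}\theta=\Big(1-2\sum_{j<k}p_j\Big)B_k+\sum_{j<k}p_j(B_k+\tau_{jk}m^1_j)+\sum_{j<k}p_j(B_k-\tau_{jk}m^0_j).$$
By (7) and (12), $\sum p_j\le8e^2/120<\frac12$, so this is a convex combination.

The function $x\log(1/x)$ increases on $(0,e^2w_*]$, and $\log(1/w_*)\le n$. Hence $\sum p_j\log(1/\omega_j)\le n/2$. Convexity of $\Phi_k$, (G1), (13) and (14) give
$$\Phi_k(B_k+A_k/\theta)\le5n+58n+4n+158n=225n .$$
This proves (8) for all $k$.

*Step 6: conclusion.* For any $f$ of at most linear growth, $\frac d{ds}\mathbb E_sf=\mathrm{Cov}_s(f,\langle A,y\rangle)$. By (9), (11) and Cauchy–Schwarz,
$$|M^0_k(B_k+A_k)-M^0_k(B_k)|\le C\theta n\sqrt{n/\eta_k},\qquad\mathrm{TV}\big(\pi^0_K(B_K+A_K),\pi^0_K(B_K)\big)\le C\theta n .$$
We also have $\sum_kh_k\le2L$. The posteriors $\pi_K$ and $\pi_K^0$ at $B_K+A_K$ differ by at most $\omega_K$ in total variation. The last entry of $\Phi_K$, with (G1) and (8), gives $|A_K|\le C\theta\sqrt{nd\Gamma}$. Therefore
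$$\mathcal D\le Cw_*(n\lambda)^{3/2}.$$
If $\theta n>10^{-3}$, this bound is trivial, so it holds on all of $\mathcal G$. For $b\ge1$, integrating (5) gives $\mathbb E\min(1,bw_*)\le Cb\,\varepsilon\lambda$. Adding $\mathbb P(\mathcal G^c)$ proves the proposition. □

### C.2 Proof of Theorem 2

We may assume $\beta\le1$, so that $r_0+hI_0\le\beta/4$. Let $\mathsf Q_0$ be the path law of (1) run with $M^0$. Densities satisfy $q\le2p+2(\sqrt p-\sqrt q)^2$, and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Thus (2) gives
$$\mathbb E_{\mathsf Q_0}\mathcal D\le2\,\mathbb E_{\mathsf P_0}\mathcal D+\beta/2 .$$

Let $\mathsf Q$ be the law of the chain
$$z_0\sim\mathcal N(0,\eta_0I),\qquad z_{k+1}=z_k+\Delta_{k+1}M^0_k(z_k+A_k)+\sqrt{\Delta_{k+1}}\,\xi_{k+1}.$$
Under $\mathsf Q$, the sequence $z+A$ is exactly sampler (1) for $\mu$.

We have $d\mathsf Q/d\mathsf Q_0=e^{H-\mathcal S^2/2}$, where $H$ is the final value of a $\mathsf Q_0$-martingale transform with predictable variation $\mathcal S^2$. Stopping before that variation exceeds $x^2$ gives Lenglart's bound
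$$\mathsf Q_0(|H|>x)\le\mathsf Q_0(\mathcal S>x)+\mathbb E_{\mathsf Q_0}\min(1,\mathcal S^2/x^2).$$
Integrating over $x\in(0,1)$ yields $\mathbb E_{\mathsf Q_0}\min(1,|H|)\le3\,\mathbb E_{\mathsf Q_0}\min(1,\mathcal S)$. Hence
$$\mathrm{TV}(\mathsf Q,\mathsf Q_0)=\mathbb E_{\mathsf Q_0}\big(1-e^{H-\mathcal S^2/2}\big)_+\le4\,\mathbb E_{\mathsf Q_0}\mathcal D .$$

Now compare either output with its target through four replacements.

1. Replace $\mathsf Q$ by $\mathsf Q_0$, at cost $4\,\mathbb E_{\mathsf Q_0}\mathcal D$.
2. Replace $\pi_K(z_K+A_K)$ by $\pi^0_K(z_K)$, or remove the shift $A_K/\Gamma$ from the re-noised output. Either costs at most $\mathbb E_{\mathsf Q_0}\mathcal D$.
3. Replace the law of $z_K$ by its law under $\mathsf P_0$, at cost $\beta$ by (2).
4. Replace $\mu_0$ by $\mu$, at cost $\varepsilon$.

The total is at most $4\beta+\varepsilon+10\,\mathbb E_{\mathsf P_0}\mathcal D$. Proposition 2 finishes the proof. □

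## D Proofs of the separations

Put $t=K^3$, $b=\log t$, $j=\lceil K/2\rceil$, and $N=\lceil1/\mathbb P(\zeta>t)\rceil\sim\sqrt{2\pi}\,te^{t^2/2}$, where $\zeta\sim\mathcal N(0,1)$. For large $K$ we have $1/K\le h\le1$.

Let $\zeta_1>\zeta_2>\cdots$ be the ordered values of $N$ independent standard Gaussians. By classical extreme-value theory, $(t(\zeta_1-t),t(\zeta_2-t))$ converges in law to the two largest points of a Poisson process of intensity $e^{-x}dx$. "With high probability" means with probability tending to one.

*Proof of Proposition 1.* Take $d=N$, $r=3t/4$ and $p=e^{-rt+r^2/2}$. Under $\nu$, let the coordinates be independent, equal to $r/\sqrt{\eta_j}$ with probability $p$ and to zero otherwise.

Under $\mathsf P_0$, the vector $x=z_j/\sqrt{\eta_j}$ is standard Gaussian. The likelihood ratio of $\nu$ is
$$\Lambda=\prod_i(1-p+y_i),\qquad y_i=e^{r(x_i-t)},\qquad\mathbb Ey_i=p .$$
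Use $s-\log(1+s)\le\min(|s|,s^2)$ for $s\ge-\frac12$. This gives
$$\mathbb E[-\log\Lambda]\le Np^2+N\,\mathbb E\min(y_1,y_1^2)\le o(1)+Ct\int_{\mathbb R}\min(e^{rs},e^{2rs})\,e^{-ts}\,ds\le C .$$
Since also $\mathbb E\Lambda=1$, the variables $\log\Lambda$ are tight. With high probability, $\nu$ therefore has posterior weight at least $\varepsilon/b$. Also with high probability, the $\nu$-posterior makes the coordinate with the largest $x_i$ nonzero with probability at least $1/b$. Hence
$$\Delta_{j+1}|M_j(z_j)|^2\ge hr^2\varepsilon^2/b^4\ge4b^2 .$$

Consider the event that $\sqrt{\Delta_{j+1}}\,|M_j(z_j)|\ge2b$ and that the component of $z_{j+1}-z_j$ along $M_j(z_j)$ is at most $b\sqrt{\Delta_{j+1}}$. Its $\mathsf P_0$-probability tends to one. Under sampler (1) its probability is at most $\mathbb P(\zeta\le-b)$. Finally, $\mathsf P_0$ is within $\varepsilon$ in total variation of the exact path law for $\mu$. □

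*Proof of Theorem 3(a).* Let $m$ be the MMSE function of $\mu$. Fix $h'>0$, and put $\Delta'=h'\eta$ and $a=1/(1+h')$. Steps 2–7 of Section C.2 in AB, with their Lemma 3, concern the map $x\mapsto ax+(1-a)M_\eta(\eta x)$. They show that it sends $P_\eta$ to within
$$\tfrac12h'\Delta'm(\eta)+\Delta'\big(m(\eta)-m(\eta+\Delta')\big)$$
of $P_{\eta/a^2}$ in total variation.

With $\eta=\eta_{k-1}$ and $1+h'=\sqrt{1+h_k}$, this map is step (3). Since $h'\le h_k$, the error is at most the right side of their inequality (6). The errors add by the triangle inequality and data processing, and the summation in their Section C.3 applies unchanged. □

*Proof of Theorem 3(b).* Let $d=t^{10}$, and let $a_i=g_i/|g_i|$ for independent standard Gaussian vectors $g_1,\dots,g_N$. Let $\nu$ be uniform on the $2N$ points $\ell_1a_i$ and $\ell_2a_i$, where
$$\ell_1=t/\sqrt{\eta_j},\qquad\ell_2=t/\sqrt{\eta_{j+1}} .$$
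Then $\eta_0\ell_1^2\le t^2e^{-L/2}\to0$. We show failure with high probability over $(g,x_0)$. Fubini's theorem then provides a deterministic $\nu$.

*Step 1: the initial configuration.* The variables $\zeta_i=\langle g_i,x_0\rangle/|x_0|$ are independent standard Gaussians. Label them in decreasing order. Since $\log N=O(t^2)$, Gaussian concentration gives, with high probability and uniformly in $i\ne l$,
$$\langle a_i,a_l\rangle=O(t^{-4}),\qquad\langle x_0,a_i\rangle=\zeta_i+O(t^{-3}).$$
Put $q_i=e^{t\zeta_i-t^2/2}/N$. The extreme-value limit and Markov's inequality give, with high probability,
$$|\zeta_1-t|\le1,\qquad q_1\ge\frac1{bt},\qquad q_2\le\Big(1-\frac1b\Big)q_1,\qquad\sum_iq_i\le b .$$
The last bound also holds with $t/\sqrt{1+h}$ in place of $t$ in the exponent of $q_i$.

*Step 2: before index $j$.* Consider an atom whose normalized length $r=\sqrt{\eta_k}\,\ell$ is at most $t/\sqrt{1+h}\le t(1-h/4)$. While $\langle x_k,a_i\rangle\le t+2$, its posterior odds against $0$ are at most
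$$e^{r(t+2)-r^2/2}/N\le e^{2t-h^2t^2/32}\le e^{-t}.$$
This covers all atoms at indices $k<j$, and the atoms $\ell_2a_i$ at index $j$. Thus $|\langle M_k,a_i\rangle|=O(\ell_1t^{-4})$ for $k<j$. Induction in (3) gives $\langle x_j,a_i\rangle=\zeta_i+O(t^{-3})$.

*Step 3: the frozen pull.* At index $j$, the atom $\ell_1a_i$ has posterior weight $\gamma q_i(1+O(t^{-2}))$, with a common factor $\gamma\sim\varepsilon/2$. Uniformly in $i$,
$$t\langle x_{j+1},a_i\rangle=t\zeta_i+\sigma q_i+o(1),\qquad\sigma=(\sqrt{1+h}-1)\,t^2\gamma .$$
Here $\sigma q_1\ge h\varepsilon t/(12b)\ge K/(12b)$.

At index $j+1$, the odds of $\ell_2a_1$ against $0$ are therefore at least $\varepsilon q_1e^{\sigma q_1}/4$, which tends to infinity. Moreover,
$$\sum_{i\ne1}e^{-t\langle x_{j+1},\,a_1-a_i\rangle}\le2b^2t\,e^{-\sigma q_1/b}\to0. \tag{15}$$

*Step 4: the capture persists.* For $k\ge j+1$, put $r_k=\sqrt{\eta_k}\,\ell_2\ge t$. We claim that
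$$\langle x_k-x_{j+1},a_1-a_i\rangle\ge0\ \text{ for all }i,\qquad\langle x_k-x_{j+1},a_1\rangle\ge0.9\,(r_k-t).$$
Both are trivial at $k=j+1$. Assume them at $k$.

The first inequality and (15) show that index $1$ carries all but $o(1)$ of the posterior mass in each family. By the second, the log-odds of $\ell_2a_1$ against $0$ have increased since index $j+1$ by at least
$$(r_k-t)\big(\langle x_{j+1},a_1\rangle+0.4\,r_k-t/2\big)\ge0 .$$
So the two atoms with index $1$ carry posterior mass $1-o(1)$, uniformly in $k$. Hence $M_k=\ell a_1+o(\ell_2)$ for some $\ell\in[\ell_2,\ell_1]$. By (3), both inequalities hold at $k+1$.

It follows that $\widehat V\ne0$ and $|\widehat Y|\ge0.9\,\ell_2$ with high probability. Finally, $\ell_2\sqrt\Gamma\ge e^{L/5}=K^{40}\gg d$. The re-noised output therefore has norm at least $\ell_2/2$ with high probability. A sample from $P_{\Gamma/(d+1)}$ has norm $O(d/\sqrt\Gamma)=o(\ell_2)$ with high probability. □

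## E Proof of Corollary 1

We have $I_0=\mathbb E\log(1/\Lambda^0_K(B_K))$ in the notation of (6). Jensen's inequality gives $I_0\le\mathcal W$.

Cover $S$ by at most $(D/r)^s$ cells of radius $r=\min(D,\Gamma^{-1/2})$. The integral defining $\mathcal W$ is subadditive over cells. For a cell $S'$, the inequality of Vitale (1996) states that
$$\log\int\sup_{y\in S'}\varphi_\eta(x-y)\,dx\le\sqrt\eta\;\mathbb E\sup_{y\in S'}\langle G,y\rangle .$$
Dudley's entropy integral bounds the right side by $C\sqrt{s\log(eD/r)}$. Hence $\mathcal W\le Cs\log(e+\Gamma D^2)$. Insert this bound and $L/K\le h\le2L/K$ into Theorem 2. □
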